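# A short proof of bootstrap validity for a goodness-of-fit test of the logistic propensity score model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Xu, Tian and Li (2026) test the logistic propensity score model for nonignorable missing data with a sum of squared residuals. They show that a bootstrap gives the test the correct limiting size, and power tending to one whenever the population version of the statistic is nonzero. We give a short, self-contained proof of this theorem and of the two limit theorems behind it. One exact identity removes the estimation error from both the statistic and its bootstrap version, so neither estimator needs a rate of convergence or a linear representation. One Lipschitz bound then controls the bootstrap moments. The conclusions are unchanged, and the last of the eleven original regularity conditions is not needed.

**Keywords:** Bootstrap; Conditional moment test; Goodness-of-fit; Nonignorable missing data; Propensity score.

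## 1 Introduction

Consider an outcome $Y$ that is recorded only when an indicator $R$ equals one, together with covariates $X$ that are always recorded. The missingness is nonignorable if the propensity score $\pi_t(x,y)=\Pr(R=1\mid X=x,Y=y)$ varies with $y$. A standard model is
$$
\pi_t(x,y)=\frac{1}{1+\exp\{\alpha+\beta^\top b(x)+\gamma y\}},\tag{1}
$$
with $b$ given and $(\alpha,\beta,\gamma)$ unknown. Its parameters can be identified through an instrumental variable (Wang et al., 2014; Miao et al., 2016) and estimated by likelihood methods (Liu et al., 2022).

With complete data, the fit of a logistic model can be checked by an unweighted sum of squared residuals (Copas, 1989; Hosmer et al., 1997). Hu et al. (2025) adapted this statistic to model (1) for binary outcomes. Cheng et al. (2026), hereafter CXTL, treated general outcomes and proved that a bootstrap calibration is valid. Theirs is the only proof of this result known to us. It derives a linear representation of the estimator, substitutes it into an expansion of the statistic, and repeats both steps for the bootstrap.

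Related general theory includes the moment tests of Newey (1985) and Tauchen (1985), and the parametric bootstrap results of Andrews (1997), Genest and Rémillard (2008) and Kremling and Dikta (2024). Bootstrap results of this kind take the first-order behaviour of the estimator as an input. Kremling and Dikta, for example, assume linear representations for both the estimator and its bootstrap version.

This paper simplifies the proof in three ways. First, we cancel the estimation error exactly, so that the estimators enter only through their consistency and their likelihood equations. Second, we fix the data before analysing the bootstrap, so that the same lemma serves for both statistics. Third, we control the bootstrap moments using only the envelope conditions, which removes Condition 11 of CXTL.

The ingredients are classical. Linearizing a tested moment together with the score is the method of Newey and Tauchen, and our cancellation is a sample version of the score correction in Neyman's (1959) $C(\alpha)$ tests. Treating the bootstrap along fixed data sequences is familiar from Beran (1984) and Andrews (1997). The consistency argument is Wald's (1949), and the Lipschitz bound rests on the differentiation formula behind the Cramér–Rao inequality. Like CXTL, we apply Chebyshev's inequality and Lyapunov's theorem to bootstrap sums. Our contribution is the shorter argument obtained by combining these devices.

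Section 2 describes the test and states the theorems. Section 3 compares the two proofs, and Section 4 concludes. The Appendix contains the conditions and all proofs. Since the test is unchanged, we refer to CXTL for numerical results.

## 2 Main results

### 2.1 Problem setup and parameter estimation

The data $W_1,\dots,W_n$ are independent copies of $W=(RY,R,X)$, whose law is $P$ and whose generic value is $w=(y,r,x)$. The hypothesis $H_0$ is that (1) holds for some parameter value, and $H_A$ is its negation. We keep the two assumptions of CXTL.

**Assumption 1.** Some covariate is an instrument: it influences the law of $Y$ but does not enter $\pi_t$.

**Assumption 2.** Given $X=x$ and $R=1$, the outcome has density or mass function $f(y\mid x;\xi)$ for some finite-dimensional $\xi$.

Collect $\alpha,\beta,\gamma,\xi$ in a vector $\theta\in\Theta\subset\mathbb R^d$. Here, as in CXTL, the only role of Assumption 1 is that $\theta$ is taken to be identified under $H_0$. Put
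$$
\pi(x;\theta)=\Big\{1+e^{\alpha+\beta^\top b(x)}\int e^{\gamma y}f(y\mid x;\xi)\,dy\Big\}^{-1},\tag{2}
$$
with a sum in place of the integral for discrete outcomes. Under $H_0$, the identity $\Pr(R=0\mid X)=E\{R(1-\pi_t)/\pi_t\mid X\}$ shows that $\Pr(R=1\mid X=x)$ is given by (2). The likelihood of one observation, given its covariates, is therefore
$$
L(w;\theta)=\{f(y\mid x;\xi)\,\pi(x;\theta)\}^{r}\{1-\pi(x;\theta)\}^{1-r}.
$$
Write $\ell=\log L$ and $\psi=\partial\ell/\partial\theta$. Whether or not $H_0$ holds, let $\hat\theta$ be a measurable maximizer of $\sum_i\ell(W_i;\theta)$ over $\Theta$, and let $\theta^*$ maximize $\lambda(\theta)=E\,\ell(W;\theta)$.

### 2.2 The test

Define
$$
H(w;\theta)=\{r-\pi(x;\theta)\}^2-\pi(x;\theta)\{1-\pi(x;\theta)\}=\{r-\pi(x;\theta)\}\{1-2\pi(x;\theta)\},\tag{3}
$$
where the second form uses $r^2=r$. The statistic and its population version are
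$$
T_n=\frac1{\sqrt n}\sum_{i=1}^nH(W_i;\hat\theta),\qquad \Delta=E\,H(W;\theta^*).
$$

Given the data, the bootstrap observations $W_1^*,\dots,W_n^*$ are independent. Each is generated by picking its covariates uniformly from $X_1,\dots,X_n$ and then drawing $(RY,R)$ from the fitted conditional law $L(\cdot\,;\hat\theta)$. Recomputing the estimator and the statistic from this sample gives $\hat\theta^*$ and $T_n^*$.

Let $\Pr_*$ and $E_*$ denote probability and expectation given the data. At level $a\in(0,1)$, the test rejects when $|T_n|>q^*_{n,1-a}$, where $q^*_{n,1-a}$ is the $(1-a)$-quantile of $|T_n^*|$ under $\Pr_*$.

### 2.3 Asymptotic properties

Let $Z=(H,\psi^\top)^\top$, and let $\dot Z$ be its $(d+1)\times d$ Jacobian in $\theta$. Define $h$, $J$, $\Sigma$ and $\sigma^2$ by
$$
E\,\dot Z(W;\theta^*)=\begin{pmatrix}h^\top\\-J\end{pmatrix},\qquad
\Sigma=\operatorname{Var}Z(W;\theta^*),\qquad
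\sigma^2=(1,h^\top J^{-1})\,\Sigma\,(1,h^\top J^{-1})^\top.\tag{4}
$$
Let $P_0$, with expectation $E_0$, combine the true law of $X$ with the conditional law $L(\cdot\,;\theta^*)$. Replacing $P$ by $P_0$ in (4) defines $h_0$, $J_0$, $\Sigma_0$ and $\sigma^2_{\rm Boot}$.

The following are Theorems 1–3 of CXTL, with their Condition 11 omitted. The conditions are listed in Section A.2 under their original numbers.

**Theorem 1.** *Let Assumptions 1–2 and Conditions 1–7 hold. Under either hypothesis,*
$$
T_n-\sqrt n\,\Delta\xrightarrow{d}\mathcal N(0,\sigma^2).
$$

**Theorem 2.** *Let Assumptions 1–2 and Conditions 1–10 hold, and let $\Phi$ be the standard normal distribution function. Under either hypothesis,*
$$
\sup_t\big|{\Pr}_*(T_n^*\le t)-\Phi(t/\sigma_{\rm Boot})\big|\to0\quad\text{in probability}.
$$
*Under $H_0$, $\sigma^2_{\rm Boot}=\sigma^2$.*

Together these give the main result.

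**Theorem 3.** *Let Assumptions 1–2 and Conditions 1–10 hold.*

*(i) Under $H_0$, $\Pr(|T_n|>q^*_{n,1-a})\to a$.*

*(ii) Under any alternative with $\Delta\ne0$, $\Pr(|T_n|>q^*_{n,1-a})\to1$.*

## 3 Comparison with the original proof

When the parameter moves from $\theta^*$ to $\hat\theta$, the sample mean of $Z$ changes by $D_n(\hat\theta-\theta^*)$, where $D_n$ is an averaged Jacobian. This matrix has $d+1$ rows and only $d$ columns, so some nonzero row vector annihilates it. Multiplying by that vector removes $\hat\theta-\theta^*$ with no remainder. Because the score sums to zero at $\hat\theta$, what is left is an exact formula for $T_n$. The same step, from $\hat\theta$ to $\hat\theta^*$, gives $T_n^*$.

| Task | CXTL | This paper |
|---|---|---|
| Accounting for estimation | Four Taylor expansions with remainders | One identity, equation (8) |
| Control of $\hat\theta$ and $\hat\theta^*$ | Consistency and two root-$n$ linear representations | Consistency |
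| Convergence of bootstrap moments | Uses Condition 11 | Follows from Conditions 7 and 10 |
| Conditioning on the data | Conditional law of large numbers, central limit theorem and Slutsky theorem | Ordinary versions, with the data fixed |

The Appendix also proves three facts that CXTL cite or assert: the consistency of $\hat\theta$, the zero mean of the score under $P$, and its zero mean under the fitted model. No result from quasi-likelihood theory (White, 1982) or from bootstrap theory is invoked.

## 4 Conclusion

The validity of the bootstrap test follows from one identity, one Lipschitz bound and the textbook limit theorems for independent sums. Two features of the original theorem remain. Consistency of the bootstrap estimator is a hypothesis, namely Condition 8. The power statement requires $\Delta\neq0$, because by (3) the statistic examines a single weighted mean of the residuals.

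## Appendix

## A Preparation and regularity conditions

### A.1 Preparation

For a vector, matrix or array, $\|\cdot\|$ is the Euclidean norm of its entries. The array of second derivatives of $Z$ in $\theta$ is $\ddot Z$.

For fixed $x$, the function $L(\cdot\,;\theta)$ is a probability density with respect to a measure $\mu_x$ that does not depend on $\theta$. This measure is Lebesgue or counting measure in $y$ on $\{r=1\}$, plus a unit mass at $r=0$. Conditional means under the model are written
$$
\bar g(x;\theta)=\int g(w;\theta)L(w;\theta)\,\mu_x(dw).
$$

We use Lyapunov's theorem in the following form, a special case of Proposition 2.27 of van der Vaart (1998). Suppose that, for each $n$, the vectors $U_{n1},\dots,U_{nn}$ are independent and identically distributed with mean zero. If $\operatorname{Var}U_{n1}\to\Omega$ and $E\|U_{n1}\|^4$ is bounded, then $n^{-1/2}\sum_iU_{ni}\xrightarrow{d}\mathcal N(0,\Omega)$.

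### A.2 Regularity conditions

**Condition 1.** Under $H_A$, the function $\lambda$ has no maximizer other than $\theta^*$.

**Condition 2.** $\Theta$ is compact and has $\theta^*$ as an interior point.

**Condition 3.** For every $w$, the map $\theta\mapsto\ell(w;\theta)$ is three times continuously differentiable.

**Condition 4.** (i) The true conditional log-likelihood of $(RY,R)$ given $X$ is integrable. (ii) For small $\rho>0$ and every $\theta\in\Theta$,
$$
E\log\Big\{1+\sup_{\|\theta'-\theta\|<\rho}L(W;\theta')\Big\}<\infty .
$$

**Condition 5.** $J$ and $\Sigma$ exist and are nonsingular.

**Condition 6.** $h$ exists and is finite.

**Condition 7.** For some $\epsilon>0$ and some $M$ with $E\,M(W)<\infty$, all third derivatives of $\ell$ and second derivatives of $H$ are bounded in absolute value by $M(w)$ when $\|\theta-\theta^*\|\le\epsilon$.

**Condition 8.** $\hat\theta^*\to\theta^*$ in probability, under the joint law of the data and the bootstrap draws.

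**Condition 9.** $h_0$, $J_0$ and $\Sigma_0$ exist, and the two matrices are nonsingular.

**Condition 10.** There are $\epsilon_0>0$ and a function $M^{**}$ with $E\,M^{**}(X)<\infty$ such that, when $\|\theta-\theta^*\|\le\epsilon$, for all $j,k$,
$$
\max\Big\{|\psi_j|^{2+\epsilon_0},\ \Big|\frac{\partial^2\ell}{\partial\theta_j\partial\theta_k}\Big|,\ \Big|\frac{\partial H}{\partial\theta_j}\Big|\Big\}\le M(w),\qquad
\int M^2(w)L(w;\theta)\,\mu_x(dw)\le M^{**}(x).
$$

Condition 11 of CXTL, which we do not impose, requires $\bar g$ to be continuously differentiable with dominated derivatives for each entry $g$ of $\dot Z$ and $ZZ^\top$.

Under $H_0$, identification, Condition 4(i) and Jensen's inequality make the true parameter the unique maximizer of $\lambda$. Thus $\theta^*$ is unique under either hypothesis, and $P=P_0$ under $H_0$.

Since $\pi=1-e^{\ell}$ at $r=0$, Condition 3 makes $Z$ twice continuously differentiable. Shrink $\epsilon$ so that $B=\{\theta:\|\theta-\theta^*\|<\epsilon\}$ lies in $\Theta$. Replace $M$ by $C(1+M)$ for a large constant $C$ depending only on $d$, and put $K=2C^2(1+M^{**})$. Then $M\ge1$, and for $\theta\in B$ Condition 7 gives
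$$
\|\ddot Z(w;\theta)\|\le M(w),\qquad E\,M(W)<\infty.\tag{5}
$$
As $|H|\le1$, Condition 10 gives, for $\theta\in B$,
$$
\|Z\|^2\le M,\qquad\|\dot Z\|\le M,\qquad\int M^2L\,d\mu_x\le K(x),\qquad E\,K(X)<\infty.\tag{6}
$$

## B Proof of Theorem 1

### B.1 An exact identity

The first lemma concerns an arbitrary array of observations $V_{n1},\dots,V_{nn}$. Write $\mathbb P_ng(\theta)=n^{-1}\sum_ig(V_{ni};\theta)$.

**Lemma 1.** *Assume Conditions 2, 3 and 7. Let $s_n$ and $t_n$ tend to $\theta^*$ in probability, where $t_n$ maximizes $\mathbb P_n\ell$ over $\Theta$. Suppose that, for a number $\delta$, a vector $k$, a nonsingular matrix $A$ and a matrix $\Omega$,*

*(a) $S_n:=\sqrt n\,\Big\{\mathbb P_nZ(s_n)-\begin{pmatrix}\delta\\0\end{pmatrix}\Big\}\xrightarrow{d}\mathcal N(0,\Omega)$;*

*(b) $\mathbb P_n\dot Z(s_n)\to\begin{pmatrix}k^\top\\-A\end{pmatrix}$ in probability;*

*(c) $\mathbb P_nM=O_p(1)$.*

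*Then $\sqrt n\,\{\mathbb P_nH(t_n)-\delta\}\xrightarrow{d}\mathcal N(0,v\Omega v^\top)$, where $v=(1,k^\top A^{-1})$.*

*Proof.* We may discard events whose probability tends to zero, so assume $s_n,t_n\in B$. The fundamental theorem of calculus gives
$$
\mathbb P_nZ(t_n)=\mathbb P_nZ(s_n)+D_n(t_n-s_n),\qquad
D_n=\int_0^1\mathbb P_n\dot Z\big(s_n+u(t_n-s_n)\big)\,du=:\begin{pmatrix}k_n^\top\\-A_n\end{pmatrix}.\tag{7}
$$
By (5) and (c), $\|D_n-\mathbb P_n\dot Z(s_n)\|\le\|t_n-s_n\|\,\mathbb P_nM=o_p(1)$. By (b), we may therefore assume that $A_n$ is nonsingular, and $v_n=(1,k_n^\top A_n^{-1})$ tends to $v$ in probability.

Multiply the first equation in (7) by $v_n$. On the right, $v_nD_n=0$. On the left, $v_n\mathbb P_nZ(t_n)=\mathbb P_nH(t_n)$, because $\mathbb P_n\psi$ vanishes at the interior maximizer $t_n$. Since the first entry of $v_n$ is one, subtracting $\delta$ gives
$$
\sqrt n\,\{\mathbb P_nH(t_n)-\delta\}=v_nS_n.\tag{8}
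$$
Now apply (a) and Slutsky's theorem. ∎

### B.2 Proof of Theorem 1

**Step 1: $\hat\theta\to\theta^*$ almost surely.** This is Wald's argument. Condition 4(ii) and the uniqueness of the maximizer show that $\lambda(\theta^*)$ is finite. Fix $\theta\ne\theta^*$. As $\rho\downarrow0$, the supremum of $\ell(W;\cdot)$ over the $\rho$-neighbourhood of $\theta$ in $\Theta$ decreases to $\ell(W;\theta)$. Its positive part is integrable for small $\rho$ by Condition 4(ii). By monotone convergence, its expectation is below $\lambda(\theta^*)$ for some $\rho$.

For any $\eta>0$, finitely many such neighbourhoods cover $\{\theta\in\Theta:\|\theta-\theta^*\|\ge\eta\}$. By the strong law, almost surely none of them contains $\hat\theta$ once $n$ is large.

**Step 2: application of Lemma 1.** By (5), on $B$,
$$
\|\psi(W;\theta)\|\le\|Z(W;\theta^*)\|+\epsilon\|\dot Z(W;\theta^*)\|+\epsilon^2M(W),
$$
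and the right side is integrable by Conditions 5–7. We may thus differentiate $\lambda$ under the expectation at its interior maximizer, obtaining $E\,\psi(W;\theta^*)=0$.

Take $V_{ni}=W_i$, $s_n=\theta^*$, $t_n=\hat\theta$ and $(\delta,k,A,\Omega)=(\Delta,h,J,\Sigma)$. Then (a) is the ordinary central limit theorem, and (b) and (c) follow from the law of large numbers. Lemma 1 gives the theorem. ∎

## C Proof of Theorem 2

### C.1 A Lipschitz bound

**Lemma 2.** *Assume Conditions 2, 3, 7 and 10. Let $\theta,\theta'\in B$ and $K(x)<\infty$.*

*(i) For every entry $g$ of $Z$, $\dot Z$ or $ZZ^\top$,*
$$
|\bar g(x;\theta)|\le K(x),\qquad|\bar g(x;\theta')-\bar g(x;\theta)|\le3K(x)\|\theta'-\theta\|.
$$

*(ii) $\bar Z(x;\theta)=0$.*

*Proof.* (i) By (5), (6) and $M\ge1$, we have $|g|\le M$, $\|\psi\|\le M$ and $\|\nabla_\theta g\|\le2M^2$ on $B$. The first claim follows from (6). Moreover,
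$$
\|\nabla_\theta(gL)\|=\|\nabla_\theta g+g\psi\|\,L\le3M^2L.
$$
Integrate this along the segment from $\theta$ to $\theta'$, and then against $\mu_x$. Tonelli's theorem and (6) give the second claim.

(ii) The last expression in (3) gives $\bar H=0$. Let $e_j$ be the $j$th coordinate vector. Since $L$ integrates to one, for small $t>0$,
$$
0=\int\{L(w;\theta+te_j)-L(w;\theta)\}\,\mu_x(dw)=\int_0^t\bar\psi_j(x;\theta+ue_j)\,du.
$$
Fubini's theorem applies here because $\int|\psi_j|L\,d\mu_x\le K(x)$ on $B$. The last integrand is continuous by (i), so it vanishes at $u=0$. ∎

### C.2 Proof of Theorem 2

**Step 1: fixing the data.** Almost surely, $\hat\theta\to\theta^*$ and $K_n=n^{-1}\sum_iK(X_i)$ is bounded. For each of the finitely many $g$ in Lemma 2(i), that lemma and the strong law give, almost surely,
$$
E_*\,g(W_1^*;\hat\theta)=\frac1n\sum_{i=1}^n\bar g(X_i;\hat\theta)
=\frac1n\sum_{i=1}^n\bar g(X_i;\theta^*)+O\big(K_n\|\hat\theta-\theta^*\|\big)\to E_0\,g(W;\theta^*).\tag{9}
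$$
Fix a data sequence with these properties, and take $n$ so large that $\hat\theta\in B$. The $W_i^*$ now form an ordinary triangular array, and $E_*M^2(W_1^*)\le K_n$ by (6).

**Step 2: the hypotheses (a)–(c).** Work under $\Pr_*$, with $V_{ni}=W_i^*$, $s_n=\hat\theta$ and $(\delta,k,A,\Omega)=(0,h_0,J_0,\Sigma_0)$.

(a) The vectors $Z(W_i^*;\hat\theta)$ have mean zero by Lemma 2(ii). By (9), their covariance tends to $E_0(ZZ^\top)(W;\theta^*)$, which equals $\Sigma_0$ by Lemma 2(ii) again. Also $E_*\|Z(W_1^*;\hat\theta)\|^4\le K_n$, so Lyapunov's theorem applies.

(b) The mean of $\mathbb P_n\dot Z(\hat\theta)$ has the required limit by (9), and each entry has variance at most $K_n/n$.

(c) The nonnegative variable $\mathbb P_nM$ has mean at most $K_n$.

**Step 3: conclusion.** By Condition 8, $E_*\min(1,\|\hat\theta^*-\theta^*\|)$ tends to zero in mean. Every subsequence therefore has a further subsequence along which it tends to zero almost surely. Along the latter, for almost every data sequence, Lemma 1 with $t_n=\hat\theta^*$ gives $T_n^*\xrightarrow{d}\mathcal N(0,\sigma_{\rm Boot}^2)$ under $\Pr_*$.

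Condition 9 gives $\sigma_{\rm Boot}>0$. The limiting distribution function is thus continuous, so the distribution functions converge uniformly. As the first subsequence was arbitrary, the supremum in Theorem 2 tends to zero in probability. Finally, under $H_0$ we have $P=P_0$, and hence $\sigma^2_{\rm Boot}=\sigma^2$. ∎

*Remark.* If Condition 8 is read as consistency under $\Pr_*$ for almost every data sequence, no subsequences are needed and the convergence in Theorem 2 is almost sure.

## D Proof of Theorem 3

Put $z=\Phi^{-1}(1-a/2)$ and $q=\sigma_{\rm Boot}z$. By Theorem 2, for each $t>0$,
$$
G_n(t):={\Pr}_*(|T_n^*|\le t)\to G(t):=2\Phi(t/\sigma_{\rm Boot})-1
$$
in probability. For $0<\eta<q$ we have $G(q-\eta)<1-a<G(q+\eta)$. With probability tending to one, the same inequalities hold for $G_n$, and they force $|q^*_{n,1-a}-q|\le\eta$. Hence $q^*_{n,1-a}\to q$ in probability.

(i) Under $H_0$, we have $\Delta=0$ by (3), and $\sigma=\sigma_{\rm Boot}>0$. Theorem 1 and Slutsky's theorem give
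$$
|T_n|-q^*_{n,1-a}\xrightarrow{d}\sigma(|N|-z),\qquad N\sim\mathcal N(0,1).
$$
The limit has no atom at zero and is positive with probability $a$.

(ii) By Theorem 1, $(|T_n|-q^*_{n,1-a})/\sqrt n\to|\Delta|>0$ in probability, so the rejection probability tends to one. ∎
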